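# The Price of Soft Risk in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CeSoR algorithm of Greenberg et al. (2022) pursues the Conditional Value at Risk (CVaR) at level $\alpha$ with two devices: a sampler that favors difficult contexts, and an optimizer that temporarily uses a softer level $\alpha'>\alpha$. We ask whether the optimizer could stay soft permanently, leaving the remaining factor $\alpha/\alpha'$ to the sampler. We measure the relative gap between the optimum of this training objective and the optimal CVaR cost.

The answer depends on how the MDP is written as a context-MDP. Markov contexts can be useless, however they are chosen. If the simulator has memory, every MDP admits a binary context and a frozen sampler with gap at most $\alpha'/2$, for any $\alpha$ and any horizon. Adapting the context distribution to the policy improves this worst case by at most a constant factor. What does help is switching between context representations of the same MDP. For small $\alpha$, the gap with $K$ representations is $\Theta(\alpha'/K)$, up to exponentially large $K$. With unrestricted switching it is below $e^{-1/\alpha'}$.

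## 1 Introduction

Risk-averse reinforcement learning (RL) often optimizes $\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$ fraction of the outcomes. Its policy gradient (Tamar et al., 2015) learns from that fraction of each batch only. For small $\alpha$ this discards most of the data, including the successful episodes.

Greenberg et al. (2022) proposed to separate two kinds of risk aversion. A *sampler* controls a hidden context of the environment and over-samples hard conditions, while the *optimizer* keeps a larger fraction $\alpha'$ of the batch. They observed that the sampler can sustain risk aversion while the optimizer is soft. Their convergence guarantee, however, concerns the final phase, in which $\alpha'=\alpha$. This leaves a basic question: **how much of the risk aversion can the sampler carry?**

**An illustrative example: the Guarded Doors.** An agent either takes a detour of cost $0.1$, or passes through one of many doors. Each door is guarded with probability $\alpha=1\%$, and a guard charges $1$. The detour is CVaR-optimal. Let the optimizer use $\alpha'=20\%$, and let the sampler multiply context probabilities by up to $20$.

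Suppose the simulator draws the guards independently. Then about $1\%$ of the doors are guarded in almost every context. A random door has a training cost of about $0.05$ under any sampler, so the optimizer abandons the detour. Now suppose that one draw decides for all the doors. The MDP is the same, but the sampler can raise the guard probability to $20\%$, and the detour wins.

The answer therefore depends on the *context model*, that is, on the way the MDP is represented as a mixture over contexts. We let the designer choose the best models for each MDP.

**Contribution:** We bound the worst-case gap, defined in Section 2, as follows.

| Sampler | Lower bound | Upper bound |
|---|---|---|
| Any number of Markov models | $1-\alpha/\alpha'$ | $1-\alpha/\alpha'$ |
| One model, frozen distribution | $\frac{\alpha'}{2(1+\alpha')}-\frac{\alpha}{2}$ | $\alpha'/2$ |
| One model, adaptive distribution | $\alpha'/400$ | $\alpha'/2$ |
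| $K$ models, adaptive distribution | $\alpha'/(400K)$ | $\max\{\alpha'/K,\ 2e^{-1/(2\alpha')}\}$ |
| Unrestricted models | $(1-\alpha/\alpha')^{1/\alpha}$ | $(1-\alpha/\alpha')^{1/\alpha}$ |

The lower bounds in rows 3 and 4 assume $\alpha\le\alpha'/16$, and the one in row 5 assumes that $1/\alpha$ is an integer. There are three consequences:

1. Markov contexts cannot support soft risk in general (Section 3.1).
2. Within one model, even a perfect adaptive sampler has the same worst-case order as a frozen one (Section 3.2).
3. With a suitable model, $\alpha'=2\varepsilon$ gives a gap of at most $\varepsilon$, however small $\alpha$ is. With unrestricted models, $\alpha'=1/\ln(1/\varepsilon)$ suffices (Section 4).

### 1.1 Related Work

The inefficiency of the CVaR policy gradient was also addressed through mixture policies (Luo et al., 2024), return capping (Mead et al., 2025) and quantile gradients (Luo and Delage, 2026). Adaptive samplers were used for CVaR over data points (Curi et al., 2020) and over tasks (Greenberg et al., 2023). In these two settings the sampled objects come with the problem, so there is no context model to choose.

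The closest theory concerns a risk-neutral agent facing an adversary who perturbs the transitions under a multiplicative budget (Chow et al., 2015). In our terms, this is $\alpha'=1$ with unrestricted models. Hau et al. (2023) showed that the corresponding dynamic program can be strictly optimistic about the CVaR, and Godbout and Durand (2025) characterized when the associated policy evaluation is exact. More generally, randomization can pay off against distributional ambiguity (Delage et al., 2019). These works explain why a gap can exist. We study its size when the optimizer retains some risk aversion, and when the adversary can only reweight the contexts of given simulators. We know of no earlier bounds for either setting.

Moving all the randomness of an MDP into a seed is the idea behind PEGASUS (Ng and Jordan, 2000). The non-uniqueness of such representations is familiar from counterfactual inference (Oberst and Sontag, 2019). Our constructions use the shortfall value functions of Bäuerle and Ott (2011) and the risk-level martingales of Pflug and Pichler (2016).

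## 2 Problem Formulation

Consider a finite-horizon MDP with finitely many states, actions and rewards. The initial state is fixed, and time is part of the state. A trajectory $\tau$ has cost $Z(\tau)=R_{\max}-R(\tau)\ge0$, where $R_{\max}$ is any upper bound on the return $R$.

Let $\varnothing$ be the initial history. Taking action $a$ at history $h$ yields an outcome $o$ (a reward and a state) with probability $P(o|h,a)$, and leads to the history $hao$. Let $p(h)$ be the product of the transition probabilities along $h$. We only consider histories with $p(h)>0$. Policies may be randomized and history-dependent. Following Rockafellar and Uryasev (2000), the CVaR cost is

$$J_\alpha(\pi)=\min_{b\ge0}\Big\{b+\tfrac1\alpha\,\mathbb E^\pi(Z-b)_+\Big\},\qquad J^*=\min_\pi J_\alpha(\pi).\tag{1}$$

For fixed $b$ the problem is risk-neutral, so a deterministic policy attains $J^*$. Throughout, we assume $J^*>0$ and $0<\alpha<\alpha'<1$, and write $\sigma=\alpha/\alpha'$.

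**Context models:** A context model consists of a fully supported distribution $D_0$ on a finite set, and kernels $P_c(o|h,a)$ whose products $p_c$ satisfy

$$\textstyle\sum_c D_0(c)\,p_c(h)=p(h)\quad\text{for all }h.$$

The context $C$ is drawn once per episode and is hidden from the agent. The model is *Markov* if each $P_c$ depends on $h$ only through the current state, as in Greenberg et al. (2022). It is *complete* if each $P_c$ is deterministic.

**Samplers:** Given $K$ models with distributions $D_{0,1},\dots,D_{0,K}$, a sampler picks model $k$ with some probability $\lambda_k$, and then draws $C$ from a distribution $D_k\le D_{0,k}/\sigma$. The joint laws $D(k,c)=\lambda_kD_k(c)$ form a polytope $\mathcal D$. The case $K=1$ is the setting of CeSoR. For every policy, the trajectory law under $D$ satisfies

$$\sigma\,\mathbb P^\pi_D\le\mathbb P^\pi.\tag{2}$$

Any model can be completed by drawing the outcome of every $(h,a)$ in advance, and using this table as the context. Every sampler remains available afterwards. The same step shows that infinite context spaces would add nothing.

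**The training objective:** The optimizer minimizes $\mathrm{CVaR}_{\alpha'}$ of the sampled episodes, and the sampler responds to the policy:

$$\psi_b(\pi,D)=b+\tfrac1{\alpha'}\mathbb E^\pi_D(Z-b)_+,\qquad F(\pi,D)=\min_{b\ge0}\psi_b(\pi,D),\qquad V=\min_\pi\max_{D\in\mathcal D}F(\pi,D).$$

This idealizes CeSoR. We replace the cross-entropy update by the best possible $D$, take the quantile under $D$, and omit importance weights. Omitting them is necessary for our question, since at a given threshold exact weights cancel the sampler in expectation.

The factor $1/\sigma$ is calibrated to the target level, in the following sense (see Appendix A).

**Proposition 1 (Calibration).** Every policy satisfies $\sigma J_\alpha(\pi)\le\max_{D\in\mathcal D}F(\pi,D)\le J_\alpha(\pi)$. The right inequality is an equality if $\pi$ is deterministic and one of the models is complete.

**Definition 1 (Soft-risk gap).** The gap of an MDP with given models is $1-V/J^*$. We denote by $\Delta_K$ its supremum over MDPs, after taking the infimum over the choice of $K$ models for each MDP. We use three variants:

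- $\Delta_K^{\rm Markov}$ allows only Markov models.
- $\Delta_{\rm frozen}$ fixes one model and one sampler $D$ in advance, and replaces $V$ by $\min_\pi F(\pi,D)$.
- $\Delta_\infty$ replaces $V$ by $\inf_\pi\bar F(\pi)$, where $\bar F(\pi)$ is the supremum of $F(\pi,D)$ over all models and samplers.

Clearly $0\le\Delta_\infty\le\Delta_K\le\Delta_1\le\Delta_{\rm frozen}$.

With complete models, the gap is the spurious gain that the optimizer obtains by randomizing its actions. A deterministic policy within $\varepsilon J^*$ of the training optimum exists exactly when the gap is at most $\varepsilon$. Any such policy has true CVaR at most $(1+\varepsilon)J^*$.

## 3 Limitations of Context Sampling

Section 3.1 shows that the simulator needs memory. Section 3.2 shows that even with memory, fixing the models in advance has a price.

### 3.1 Markov Contexts

In the Guarded Doors, a better Markov model solved the problem. In other MDPs there is no such model.

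**Theorem 1.** For every $K$, $\Delta_K^{\rm Markov}=1-\sigma$. Moreover, there is an MDP in which, for any Markov models, every minimizer $\pi$ of the training objective has $J_\alpha(\pi)\ge\frac{1-\alpha'}{2\sigma}J^*$.

*Proof sketch (full proof in Appendix B).* Place the doors in a sequence, and allow the agent to try several of them. Doing so never helps the agent. Yet the possibility forces the guards to be uncorrelated in every Markov model, and a random door then defeats the sampler. ∎

Thus, for fixed $\alpha'$, the trained policy can be worse than optimal by a factor of order $1/\alpha$.

### 3.2 Fixed Context Models

From now on, models may depend on the history.

**Theorem 2.** (i) If $\alpha\le\alpha'/16$, then $\Delta_K\ge\alpha'/(400K)$ for every $K$. (ii) $\Delta_{\rm frozen}\ge\frac{\alpha'}{2(1+\alpha')}-\frac\alpha2$.

*Proof sketch (full proof in Appendix C).* The agent faces a random subset of $n$ liabilities and may buy insurance. To stop the optimizer from gaining at the threshold $b=i-1$, the sampler must make liability $i$ appear with probability about $\alpha'$.

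For (i), the subset is produced by repeated halving: the agent splits the liabilities in two, and chance keeps one half. A context can choose the half, but cannot choose the split. Random splits therefore scatter the liabilities that a context was meant to serve, and some threshold is left poorly served. For (ii), a single liability appears, and we average over the thresholds. ∎

Part (i) holds for the best sampler over the best models. No richer parameterization or better update rule for the cross-entropy method can avoid it.

## 4 Samplers That Preserve Risk Aversion

**The shortfall martingale:** By (1), every policy has $\mathbb E^\pi(Z-x)_+\ge\alpha(J^*-x)$ for $x\in[0,J^*]$. We view the right side as the tail of the measure $\alpha\,dz$ on $[0,J^*]$. This measure can be passed down the history tree as a martingale $\mu_h$, such that its tail never exceeds the shortfall that is unavoidable from $h$. The same martingale serves all policies and all thresholds.

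**From profiles to samplers:** A *profile* $\rho(z)$ specifies how much sampling effort goes to the cost level $z$. We build a binary context that equals $1$, given $h$, with probability at least $\min\{1,\int\rho\,d\mu_h\}$. The sampler always picks $C=1$.

**Proposition 2.** Let $\rho\ge0$ satisfy $\int_0^{J^*}\rho(z)\,dz\le1/\alpha'$. There are a binary context model and a sampler $D_\rho$ such that, for all $\pi$ and all $b\in[0,J^*]$,

$$\psi_b(\pi,D_\rho)\ \ge\ J^*-\int_b^{J^*}\big(1-\rho(z)(z-b)\big)_+\,dz.$$

The right side depends on the MDP only through $J^*$, so it remains to choose the profiles.

**Theorem 3.** $\Delta_{\rm frozen}\le\alpha'/2$, and $\Delta_K\le\max\{\alpha'/K,\ 2e^{-1/(2\alpha')}\}$.

*Proof sketch (full proofs of both results in Appendix D).* A constant profile gives the first bound. For the second, divide the thresholds into $K$ windows. Each model uses a profile that is constant on its window and decays like the inverse distance above it. ∎

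Together with Theorem 2, this gives

$$\Delta_K=\Theta(\alpha'/K)\qquad\text{for }\alpha\le\alpha'/16\ \text{ and }\ K\le\max\{1,\tfrac{\alpha'}2e^{1/(2\alpha')}\}.$$

It also gives $\Delta_{\rm frozen}=(\frac12+o(1))\,\alpha'$ as $\alpha'\to0$ and $\alpha/\alpha'\to0$.

**Unrestricted models:** If the model can be chosen anew for each policy, we obtain an exact bound, and it applies to each randomized policy separately.

**Theorem 4.** Let $\delta=(1-\sigma)^{1/\alpha}$, so that $\delta<e^{-1/\alpha'}$. Every policy $\pi$ can be implemented by drawing a seed $u$ uniformly from $(0,1)$ and running a policy $\pi_u$, in such a way that

$$\int_\delta^1J_\alpha(\pi_u)\,du\le\bar F(\pi).$$

Consequently $\Delta_\infty\le\delta$. Equality holds when $1/\alpha$ is an integer.

*Proof sketch (full proof in Appendix E).* The sampler's best response is bounded from below by a linear program, whose dual variables form a nonnegative supermartingale. We couple the actions with the seed so that this supermartingale is controlled by its initial value divided by $u$. This supplies a good threshold in (1) for each $\pi_u$. ∎

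After a $\delta$ fraction of the seeds is discarded, the average true CVaR is thus at most $\bar F(\pi)/(1-\delta)$. For example, take $\alpha'=20\%$ and any smaller $\alpha$. A frozen binary context has a gap of at most $10\%$, and unrestricted models have a gap below $0.7\%$.

## 5 Summary and Future Work

The optimizer need not harden to the target level for the training optimum to approximate the optimal CVaR. The required softness is set by the accuracy and by the number of context models, and does not depend on $\alpha$ or on the horizon. In the worst case, the choice of context model matters more than the adaptivity of the sampler.

The results have three limitations. First, they concern population objectives, and our samplers are built from the known MDP. We do not prove that a cross-entropy method learns them. Second, for finite $K$ the guarantee covers the optimal value and deterministic policies. Extraction from an arbitrary randomized policy is proved only for unrestricted models. Third, the constants in $\Theta(\alpha'/K)$ are not matched, and the hard instance uses large state and action spaces. Learning the shortfall martingale from data is a natural next step.

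## A Calibration: Proof of Proposition 1 and Two Lemmas

*Proof of Proposition 1.* The upper bound follows from (2). The untilted sampler gives $F=J_{\alpha'}(\pi)$, which is at least $\sigma J_\alpha(\pi)$ because $b\ge\sigma b$ and $1/\alpha'=\sigma/\alpha$.

If $\pi$ is deterministic and the model is complete, then $Z$ is a function of $C$. Let $D$ be the costliest $\sigma$ fraction of $D_0$, normalized. The costliest $\alpha'$ fraction of $D$ is then the costliest $\alpha$ fraction of $D_0$, so $F(\pi,D)=J_\alpha(\pi)$. ∎

**Lemma 1.** $V=\min_{b\ge0}\max_{D\in\mathcal D}\min_\pi\psi_b(\pi,D)$.

*Proof.* We may restrict $b$ to $[0,\max Z]$. For fixed $\pi$, the function $\psi_b(\pi,D)$ is continuous, convex in $b$ and affine in $D$. The minimax theorem gives $V=\min_b\min_\pi\max_D\psi_b$.

By Kuhn's theorem, policies are equivalent to mixtures of the finitely many deterministic policies. For fixed $b$, the function $\psi_b$ is affine in the mixture and in $D$, so the minimax theorem applies again. ∎

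**Lemma 2 (Binary contexts).** Let $y$ map histories to $[0,1]$, with $y(\varnothing)\le\sigma$ and $\sum_oP(o|h,a)\,y(hao)\le y(h)$ for all $h,a$. Then there are a binary model and a sampler $D$ such that, for all $\pi$ and $b$,

$$\psi_b(\pi,D)\ge b+\tfrac1\alpha\,\mathbb E^\pi\big[y(\tau)(Z-b)_+\big].$$

*Proof.* We first raise $y$ to a martingale $\bar y$. Set $\bar y(\varnothing)=\sigma$. Given $\bar y(h)\in[y(h),1]$ and an action $a$, put $\bar y(hao)=y(hao)+\kappa(1-y(hao))$. As $\kappa$ runs over $[0,1]$, the mean over $o$ runs from at most $y(h)$ to $1$. Choose $\kappa$ so that it equals $\bar y(h)$.

Define

$$P_1(o|h,a)=P(o|h,a)\frac{\bar y(hao)}{\bar y(h)},\qquad P_0(o|h,a)=P(o|h,a)\frac{1-\bar y(hao)}{1-\bar y(h)},$$

using $P$ itself where a denominator vanishes. The products telescope to $\sigma p_1=\bar yp$ and $(1-\sigma)p_0=(1-\bar y)p$. Hence these kernels form a model with $D_0(1)=\sigma$. The point mass $D$ at $C=1$ is a sampler, and $\sigma\mathbb P_D^\pi(\tau)\ge y(\tau)\mathbb P^\pi(\tau)$. ∎

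## B Markov Contexts: Proof of Theorem 1

Proposition 1 gives $\Delta_K^{\rm Markov}\le1-\sigma$.

For the converse, the agent meets doors $1,\dots,n$ in order, and may skip or try each one. A tried door is guarded with probability $\alpha$, which ends the episode at cost $1$. Otherwise the agent may stop at cost $0$ or continue to the next door. Passing all the doors without stopping costs $1$. We pad with dummy steps, so that door $i$ is always met at the same time and in the same state. Every policy pays $1$ with probability at least $\alpha$, so $J^*=1$.

Take any Markov model. Transitions that are deterministic in the MDP are followed in every context. Let $q_i(c)$ be the probability of a guard when door $i$ is tried in context $c$. It does not depend on the earlier actions.

The policy that tries only door $i$ shows that $\mathbb Eq_i=\alpha$. The policy that tries doors $i$ and $j$ shows that $\mathbb E(1-q_i)(1-q_j)=(1-\alpha)^2$. Thus the $q_i$ are uncorrelated, and their average $\bar q$ has variance at most $\alpha/n$. For any $D\le D_0/\sigma$,

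$$\mathbb E_D\bar q\le\alpha+\sqrt{\mathbb E_D(\bar q-\alpha)^2}\le\alpha+\sqrt{\alpha'/n}.$$

Let $\pi$ try one uniformly random door and then stop. It has $\psi_0(\pi,D)=\mathbb E_D\bar q/\alpha'\le\sigma+(n\alpha')^{-1/2}$. The bound is preserved by mixing models. Letting $n\to\infty$ proves the first claim.

For the second claim, fix $n$ with $(n\alpha')^{-1/2}<\sigma$, and add an initial detour of cost $2\sigma$. Now $J^*\le2\sigma$ and $V<2\sigma$. The untilted sampler shows that any minimizer $\pi$ has $J_{\alpha'}(\pi)<2\sigma$, so it takes the detour with probability less than $\alpha'$. It therefore pays $1$ with probability at least $\alpha(1-\alpha')$, which gives $J_\alpha(\pi)\ge1-\alpha'$. ∎

## C Fixed Context Models: Proof of Theorem 2

### C.1 Insurance MDPs

Fix $0=z_0<z_1<\dots<z_n<B$ and let $\ell_i=z_i-z_{i-1}$. An *insurance MDP* has two phases.

1. The first phase is cost-free and reveals a set $S\subseteq\{1,\dots,n\}$. It satisfies $\mathbb P^\pi(i\in S)=\alpha$ for all $i$ and $\pi$.
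2. The agent chooses $j\in\{0,\dots,n\}$. Let $W=\sum_{i\in S,\,i>j}\ell_i$. The cost is $B$ with probability $W/B$, and $z_j$ otherwise.

**Lemma 3.** In an insurance MDP, $J^*\ge(1-z_n/B)\,z_n$. For every policy, every sampler and every $b\ge0$,

$$\psi_b(\pi,D)\le b+\tfrac1{\alpha'}\mathbb E_D^\pi(z_j-b)_++\tfrac1\alpha\mathbb E^\pi W.\tag{3}$$

*Proof.* For $b\in[0,z_n]$, let $\ell_i(b)$ be the length of $(z_{i-1},z_i]\cap(b,\infty)$. Then $(z_j-b)_+=\sum_{i\le j}\ell_i(b)$, and

$$\mathbb E[(Z-b)_+\mid S,j]=(z_j-b)_++\frac WB\big(B-\max\{b,z_j\}\big)\ge\Big(1-\frac{z_n}B\Big)\sum_{i\in S}\ell_i(b).$$

The last sum has expectation $\alpha(z_n-b)$. So the expression minimized in (1) is at least $(1-z_n/B)z_n$, which also holds trivially for $b>z_n$.

For (3), use $(Z-b)_+\le(z_j-b)_++B\,\mathbf 1\{Z=B\}$, and apply (2) to the second term. ∎

### C.2 Proof of part (i)

**The instance.** Choose an integer $M$ with $8/\alpha'\le2^M<16/\alpha'$. Let $n=8K\cdot2^M$ and $z_i=i$.

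With probability $\alpha2^M<1$, the episode enters a halving game with $S_0=\{1,\dots,n\}$. Otherwise $S$ is empty. In round $r=0,\dots,M-1$, the agent splits $S_r$ into two equal halves, and a fair coin selects one of them as $S_{r+1}$. Finally $S=S_M$, so $|S|=8K$. Each $i$ survives with probability $\alpha$ under any policy, so this is an insurance MDP.

**Reduction to a coverage bound.** Fix any $K$ models. Let $D^i$ attain $\max_D\min_\pi\psi_{i-1}(\pi,D)$. Consider the policy that splits uniformly at random, and then chooses $j=i$ if $i\in S$ and $j=i-1$ otherwise. In both cases $W$ counts the elements of $S$ above $i$. Lemma 1 and (3) give

$$V\le(i-1)+\frac{\mathbb P_{D^i}(i\in S)}{\alpha'}+(n-i),\tag{4}$$

where all probabilities now refer to uniformly random splits. We will show that

$$\sum_{i=1}^n\mathbb P_{D^i}(i\in S)\le0.64\,\alpha'n.\tag{5}$$

Given (5), some $i$ in (4) yields $V\le n-0.36$. Since $n<128K/\alpha'$ and $0.36/128>1/400$, Lemma 3 gives a gap of at least $\alpha'/(400K)$ once $B$ is large. The required $B$ does not depend on the models.

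**Proof of (5).** Let $\mathbb E_k$ denote expectation in the untilted model $k$. Define

$$f_i^k(c)=\frac{\sigma D^i(k,c)}{D_{0,k}(c)}\in[0,1],\qquad A_r^k=\frac1{|S_r|}\sum_{i\in S_r}f_i^k(C),\qquad a_r^k=\mathbb E_k[A_r^k\mid\text{entry}].$$

In every untilted model, entry has probability $\alpha2^M$. Since $\sum_k\mathbb E_kf_i^k(C)=\sigma$ for each $i$,

$$\sum_ka_0^k\le\frac{\sigma}{\alpha2^M}\le\frac18.\tag{6}$$

A change of measure gives

$$\sigma\sum_i\mathbb P_{D^i}(i\in S)=\sum_k\mathbb E_k\sum_{i\in S}f_i^k(C)=\alpha2^M\cdot8K\sum_ka_M^k=\alpha n\sum_ka_M^k.\tag{7}$$

Fix $k$, and condition on $C$ and on the history before the split of round $r$. The split is still uniform, because it uses the agent's own randomness. The two halves have averages $A_r^k\pm\zeta$, where $\mathbb E\zeta=0$.

Let $s^2$ be the empirical variance of the numbers $f_i^k(C)$, $i\in S_r$. They lie in $[0,1]$, so $s^2\le A_r^k$. The variance formula for sampling half a population without replacement gives $\mathbb E\zeta^2=s^2/(|S_r|-1)$.

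Whichever half the context selects, $A_{r+1}^k\le A_r^k+|\zeta|$. By Jensen's inequality,

$$a_{r+1}^k\le a_r^k+\sqrt{\frac{a_r^k}{|S_r|-1}},\qquad\text{hence}\qquad\sqrt{a_{r+1}^k}\le\sqrt{a_r^k}+\frac1{2\sqrt{|S_r|-1}}.$$

For $r<M$ we have $|S_r|-1\ge15K\cdot2^{M-1-r}$. The increments therefore sum to at most $(2+\sqrt2)/(2\sqrt{15K})<0.441/\sqrt K$. The triangle inequality in $\mathbb R^K$ and (6) give

$$\Big(\sum_ka_M^k\Big)^{1/2}\le\frac1{\sqrt8}+0.441<0.8.$$

Substituting into (7) proves (5). ∎

### C.3 Proof of part (ii)

Assume that the claimed bound is positive, as otherwise there is nothing to prove. Let $n=\lfloor1/\alpha\rfloor$ and $z_i=i$. Chance sets $S=\{i\}$ with probability $\alpha$ for each $i$, and leaves $S$ empty otherwise. Fix a sampler $D$ and let $\rho_i=\mathbb P_D(S=\{i\})/\alpha'$, so that $\sum_i\rho_i\le1/\alpha'$.

Put $t=1+1/\alpha'$, $x=(n+1)/t$ and $q=\lfloor x\rfloor\le n$. For $b\in\{0,\dots,n-1\}$, consider the policy that chooses $j=i$ if $S=\{i\}$ with $b<i\le b+q$, and $j=b$ otherwise. By (3), it has $\psi_b\le n-G_b$, where

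$$G_b=\sum_{b<i\le\min\{b+q,\,n\}}\big(1-\rho_i(i-b)\big).$$

Summing over $b$,

$$\sum_bG_b=\sum_{i=1}^n\sum_{d=1}^{\min\{i,q\}}(1-\rho_id)\ge nq-\frac{q(q-1)}2-\frac{q(q+1)}{2\alpha'}=\frac t2\,q(2x-q-1)\ge\frac t2\,x(x-1).$$

The last step uses $q(2x-q-1)-x(x-1)=(x-q)-(x-q)^2\ge0$. Since $n+1>1/\alpha$, some $b$ satisfies

$$\frac{G_b}n\ge\frac{(n+1)^2}{n^2}\Big(\frac1{2t}-\frac1{2(n+1)}\Big)\ge\frac{\alpha'}{2(1+\alpha')}-\frac\alpha2.$$

Lemma 3 with $B\to\infty$ completes the proof. ∎

## D The Shortfall Martingale: Proofs of Proposition 2 and Theorem 3

Let $v_h(x)$ be the minimum of $\mathbb E[(Z-x)_+\mid h]$ over the continuation policies, and let $v_{ha}=\sum_oP(o|h,a)\,v_{hao}$. These functions are continuous and nonincreasing, and vanish for large $x$. They satisfy $v_h\le v_{ha}$ and $v_\tau(x)=(Z(\tau)-x)_+$.

**Lemma 4.** There are finite atomless measures $\mu_h$ on $[0,J^*]$ such that:

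1. $\mu_\varnothing(dz)=\alpha\,dz$;
2. $\mu_h=\sum_oP(o|h,a)\,\mu_{hao}$ for every $h,a$;
3. $\mu_h((x,J^*])\le v_h(x)$ for every $h$ and $x\in[0,J^*]$.

*Proof.* We construct the tails $m_h(x)=\mu_h((x,J^*])$ recursively. Each must be continuous, nonincreasing, zero at $J^*$, and at most $v_h$. By (1), $m_\varnothing(x)=\alpha(J^*-x)$ has these properties.

Given $m_h$ and an action $a$, define

$$\xi(x)=\min\{x'\ge x:\ v_{ha}(x')\le m_h(x)\},\qquad m_{hao}(x)=v_{hao}(\xi(x)).$$

The defining set is closed and nonempty, and it shrinks as $x$ grows. So $\xi$ is well defined and nondecreasing, with $\xi(x)\ge x$. Hence $m_{hao}$ is nonnegative, nonincreasing and at most $v_{hao}$.

Since $v_{ha}(x)\ge m_h(x)$, continuity gives $v_{ha}(\xi(x))=m_h(x)$. This means that $\sum_oP(o|h,a)\,m_{hao}=m_h$. Finally, if a positively weighted sum of nonnegative nonincreasing functions is continuous and vanishes at $J^*$, then so does each term. ∎

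*Proof of Proposition 2.* Set $y(h)=\min\{1,\int\rho\,d\mu_h\}$. Property 1 gives $y(\varnothing)\le\sigma$. Property 2 and concavity give the other condition of Lemma 2. Let $D_\rho$ be the resulting sampler.

Fix $b\in[0,J^*]$ and let $g(z)=\min\{1,\rho(z)(z-b)_+\}$. By property 3, $\mu_\tau$ has mass at most $(Z-b)_+$ above $b$, and no mass above $Z$. These two facts give, respectively,

$$\int g\,d\mu_\tau\le(Z-b)_+\qquad\text{and}\qquad\int g\,d\mu_\tau\le(Z-b)_+\int\rho\,d\mu_\tau.$$

Hence $\int g\,d\mu_\tau\le y(\tau)(Z-b)_+$. By property 2, $\mathbb E^\pi\mu_\tau=\mu_\varnothing$ for every policy. Lemma 2 now yields

$$\psi_b(\pi,D_\rho)\ge b+\int_b^{J^*}g(z)\,dz=J^*-\int_b^{J^*}\big(1-\rho(z)(z-b)\big)_+\,dz.\qquad∎$$

*Proof of Theorem 3.* Rescale the costs so that $J^*=1$. For $b\ge1$ we have $\psi_b\ge1$, so it suffices to consider $b\in[0,1]$.

For the constant profile $\rho=1/\alpha'$, the integral in Proposition 2 is at most $\alpha'/2$. This proves the first bound.

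For the second, let $w=\max\{2\alpha'/K,\ e^{1-1/(2\alpha')}\}$, and for $k=1,\dots,K$ let

$$\rho_k(z)=\frac{\mathbf 1\{z\ge(k-1)/K\}}{\max\{w,\ z-k/K\}}.$$

If $w\ge1$, then $\int_0^1\rho_k\le1\le1/\alpha'$. Otherwise,

$$\int_0^1\rho_k\le\frac1{Kw}+\Big(1+\ln\frac1w\Big)\le\frac1{2\alpha'}+\frac1{2\alpha'}.$$

So Proposition 2 supplies $K$ models. If $b\in[(k-1)/K,\,k/K]$ and $z>b$, then $\rho_k(z)(z-b)\ge\min\{1,(z-b)/w\}$. Therefore $\psi_b(\pi,D_{\rho_k})\ge1-w/2$ for every $\pi$. Lemma 1 gives $V\ge1-w/2$, and $w/2\le\max\{\alpha'/K,\,2e^{-1/(2\alpha')}\}$. ∎

## E Unrestricted Models: Proof of Theorem 4

**Duality.** Fix $\pi$, and consider only the histories and actions that it reaches. Maximize $\mathbb E^\pi[y(\tau)Z]$ over $y\ge0$, subject to

$$y(\varnothing)\le\sigma,\qquad\sum_oP(o|h,a)\,y(hao)\le y(h),\qquad y(\tau)\le1,\qquad\mathbb E^\pi y(\tau)\le\alpha.$$

This linear program is feasible and bounded. A feasible $y$, capped at $1$ and extended by $0$, satisfies the conditions of Lemma 2. Its sampler has

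$$\alpha\psi_b\ge\alpha b+\mathbb E^\pi[y(\tau)(Z-b)]\ge\mathbb E^\pi[y(\tau)Z]\quad\text{for all }b\ge0.$$

So the value of the program is at most $\alpha\bar F(\pi)$.

Assign to the four groups of constraints the nonnegative multipliers $\eta(\varnothing)$, $\mathbb P^\pi(h,a)\,\eta(h,a)$, $\mathbb P^\pi(\tau)\,e(\tau)$ and $b$. Write $\eta(hao)=\eta(h,a)$. The dual constraints are $e(\tau)\ge Z-b-\eta(\tau)$ and

$$\sum_a\pi(a|h)\,\eta(h,a)\le\eta(h).\tag{8}$$

By strong duality, there are $b$ and $\eta$ satisfying (8) with

$$\alpha b+\sigma\eta(\varnothing)+\mathbb E^\pi\big(Z-b-\eta(\tau)\big)_+\le\alpha\bar F(\pi).\tag{9}$$

**The seed.** The next step is a pathwise version of Ville's maximal inequality. At a history $h$, let $U,U'$ be uniform on $(0,1)$, and let $A\sim\pi(\cdot|h)$ be independent of $U'$. By (8) and concavity, for all $x>0$,

$$\mathbb P\Big(\frac{\eta(h,A)}{U'}>x\Big)=\sum_a\pi(a|h)\min\Big\{1,\frac{\eta(h,a)}x\Big\}\le\min\Big\{1,\frac{\eta(h)}x\Big\}=\mathbb P\Big(\frac{\eta(h)}U>x\Big).$$

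Hence $U$ and $(A,U')$ can be coupled so that $\eta(h,A)/U'\le\eta(h)/U$ almost surely.

The agent starts from a uniform seed $U_0$. At time $t$ it uses fresh randomness to draw $(a_t,U_{t+1})$ from the coupling at $h_t$, conditioned on $U=U_t$. By induction, $U_t$ is uniform given $h_t$, and $a_t\sim\pi(\cdot|h_t)$. So the agent implements $\pi$.

Given $U_0=u$, the agent uses only the history and private randomness, which defines a policy $\pi_u$. At the final time $T$, the variable $U_T$ is uniform and independent of $\tau$, and $\eta(\tau)/U_T\le\eta(\varnothing)/U_0$.

**The thresholds.** Let $\theta=1-\sigma$ and $x_u=b+\theta\,\eta(\varnothing)/u$. Then

$$(Z-x_{U_0})_+\le\Big(Z-b-\frac{\theta\,\eta(\tau)}{U_T}\Big)_+\le\big(Z-b-\eta(\tau)\big)_++\eta(\tau)\Big(1-\frac\theta{U_T}\Big)_+.$$

By (8), $\mathbb E^\pi\eta(\tau)\le\eta(\varnothing)$. Also $\mathbb E(1-\theta/U_T)_+=\sigma+\theta\ln\theta$. Use $x_u$ as the threshold in (1) for $\pi_u$, and integrate:

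$$\int_\delta^1J_\alpha(\pi_u)\,du\le b+\theta\,\eta(\varnothing)\ln\frac1\delta+\frac1\alpha\Big[\mathbb E^\pi\big(Z-b-\eta(\tau)\big)_++\eta(\varnothing)(\sigma+\theta\ln\theta)\Big].$$

Since $\delta=\theta^{1/\alpha}$, the logarithmic terms cancel. By (9), the remainder is at most $\bar F(\pi)$. As $J_\alpha(\pi_u)\ge J^*$, it follows that $\bar F(\pi)\ge(1-\delta)J^*$ for every $\pi$. Thus $\Delta_\infty\le\delta$.

**Tightness.** Let $n=1/\alpha$ be an integer. Take the insurance MDP in which $S=\{i\}$ for a uniform $i$, with $z_i=\theta^{\,n-i}$ for $i\ge1$. Then $\ell_i=\sigma z_i$ for $i\ge2$.

On seeing $\{i\}$, let the policy choose $j=i$ with probability $z_1/z_i$, and $j=0$ otherwise. Every sampler then has $\mathbb E_D^\pi z_j=z_1$. Using (3) and $1/\alpha'=n\sigma$,

$$\psi_0\le n\sigma z_1+\sum_{i=2}^n\Big(1-\frac{z_1}{z_i}\Big)\ell_i=n\sigma z_1+(1-z_1)-(n-1)\sigma z_1=1-\theta^n=1-\delta.$$

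By Lemma 3, $J^*\ge1-1/B$. Letting $B\to\infty$ gives $\Delta_\infty\ge\delta$. ∎
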